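# Multi-Vector Retrieval via Probabilistic Polynomial Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-vector retrieval models represent a query and a document by sets of at most $m$ unit vectors in $\mathbb R^d$ and compare them by Chamfer similarity. MUVERA approximates the normalized similarity, to additive error $\varepsilon$, by one inner product in dimension about $(m/\varepsilon)^{O(1/\varepsilon^2)}$. Recent lower bounds show that this is nearly optimal if all query–document scores must be accurate simultaneously.

We show that retrieval can use far fewer dimensions. We construct data-oblivious randomized encodings of dimension
$$\exp\Big(O\big(\sqrt{\min\{d,1/\varepsilon\}}\cdot\log^{11/2}(m/\varepsilon\delta)\big)\Big)$$
that approximate each fixed score with probability $1-\delta$. After replacing $m$ by $m\log n$ in this bound, one exact maximum inner product search finds an $\varepsilon$-approximate Chamfer nearest neighbor among $n$ documents, for each fixed query with probability $1-\delta$. When $m$, $1/\delta$ and $\log n$ are polynomial in $1/\varepsilon$, the logarithm of the dimension falls from $\tilde O(\varepsilon^{-2})$ to $\tilde O(\varepsilon^{-1/2})$. For fixed $\varepsilon$ and growing $m$, MUVERA's bound remains smaller.

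For score approximation with $\delta=\varepsilon$, we also show that the polynomial degree of our construction is nearly optimal. Lowering the exponent $1/2$ by any method would give correspondingly low-rank approximations to $99\%$ of the entries of the Walsh–Hadamard matrix.

## 1 Introduction

Late-interaction models such as ColBERT [1] keep one embedding for each token of a query or document. These multi-vector (MV) representations retrieve well, but most search infrastructure is built for single-vector (SV) maximum inner product search (MIPS). It is therefore natural to ask how many dimensions are needed to reduce the first problem to the second.

Dhulipala, Hadian, Jayaram, Lee and Mirrokni [2] introduced MUVERA, a reduction with provable guarantees. Its *Fixed Dimensional Encodings* (FDEs) have dimension $(m/\varepsilon)^{O(1/\varepsilon^2)}$, up to logarithmic factors. Jayaram [3] proved a lower bound of $(\varepsilon^2m)^{\Omega(1/\varepsilon)}$. Jayaram, Lin, Mirrokni and Woodruff [4] raised it to $m^{\Omega(\varepsilon^{-2+2\rho})}$, for every fixed $\rho\in(0,1)$, small $\varepsilon$, and $m\ge\varepsilon^{-A_\rho}$ with $A_\rho$ a constant. These results appear to leave little room for improvement.

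However, the lower bounds require every entry of a large score matrix to be accurate. Retrieval asks for less. For the query at hand, the best document must not be underestimated and no document may be overestimated. The other documents can be underestimated by any amount. We show that this freedom changes the answer substantially.

**Contributions.** Let $\kappa=\min\{d,1/\varepsilon\}$. The notation $\tilde O$ hides factors polylogarithmic in $m/(\varepsilon\delta)$ and, for search, in $\log n$.

1. **Scoring.** We give oblivious FDEs of dimension $2^{\tilde O(\sqrt\kappa)}$ that approximate any fixed normalized Chamfer similarity within $\varepsilon$, with probability $1-\delta$ (Theorem 2.1).
2. **Search.** In dimension $2^{\tilde O(\sqrt\kappa)}$, one exact MIPS call answers any fixed query within $\varepsilon$, with probability $1-\delta$ and without re-ranking (Theorem 2.2). For binary tokens, it returns an exact nearest neighbor with the same probability in dimension $2^{\tilde O(\sqrt d)}$ (Corollary 2.3).
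3. **Limits.** A smaller exponent for scoring with $\delta=\varepsilon$ would give new low-rank approximations of the Walsh–Hadamard matrix, and it cannot come from lowering the polynomial degree (Theorem 3.1). Also, at accuracy $\Theta(1/d^2)$, fixed encodings that answer every search instance correctly need dimension $2^{\Omega(d)}$ (Proposition 3.2).

We do not prove an unconditional matching lower bound on the dimension of randomized encodings.

### 1.1 Chamfer Similarity and the Encoding Problem

Throughout, $m\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Queries $Q$ and documents $P$ are nonempty sets of at most $m$ unit vectors in $\mathbb R^d$. Their normalized Chamfer similarity is
$$\mathrm{NChamfer}(Q,P)=\frac1{|Q|}\sum_{q\in Q}\max_{p\in P}\langle q,p\rangle\in[-1,1].$$
In a dataset $P_1,\dots,P_n$, a document is an *$\varepsilon$-approximate nearest neighbor* of $Q$ if its similarity is within $\varepsilon$ of the largest.

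An *$(\varepsilon,\delta)$-FDE* of dimension $D$ is a distribution over pairs of maps $\mathbf F_{\rm q},\mathbf F_{\rm doc}$ into $\mathbb R^D$ such that, for each fixed $Q$ and $P$,
$$\Pr\left[\Big|\tfrac1{|Q|}\langle\mathbf F_{\rm q}(Q),\mathbf F_{\rm doc}(P)\rangle-\mathrm{NChamfer}(Q,P)\Big|\le\varepsilon\right]\ge1-\delta.$$
The distribution may depend on $d,m,\varepsilon,\delta$, but not on the data. This is the probabilistic guarantee in [2, Theorem 2.1]; see also [3, Definition 1].

### 1.2 Our Approach: Exact at a Coarse Scale, Approximate at a Fine Scale

MUVERA hashes a query token to about $1/\varepsilon^2$ bits and reserves a block of coordinates for every bit string. We instead express a document's score as a low-degree polynomial in those bits, and reserve a coordinate for each monomial. There are three steps.

**Testing one similarity.** Suppose we must compare the mean of a bit string with a threshold, at resolution $\varepsilon$. Uniform polynomial approximation does this in degree about $1/\varepsilon$. So does sampling followed by a probabilistic polynomial. We combine the two methods.

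A probabilistic polynomial of degree about $1/\beta$ selects an interval of radius $\beta$ that contains the mean. On that interval, an approximating polynomial needs degree only about $\beta/\varepsilon$. The polynomials belonging to other intervals may take huge values, but with high probability they are multiplied by exactly zero. The degrees add, and $\beta\approx\sqrt\varepsilon$ gives a total of about $\varepsilon^{-1/2}$.

**Taking the maximum.** A maximum can be assembled from ORs of threshold tests. The usual probabilistic polynomials for OR need Boolean inputs, whereas all $m$ of our tests could return fractional values. We therefore give each token a small random shift of its threshold. Then either few tests are nonzero, or many of them equal one. A single polynomial of polylogarithmic degree handles both cases.

**Searching a large corpus.** A union bound over $n$ documents would put a power of $\log n$ in the exponent. To avoid this, we replace each score $Y$ by $Y-\alpha Y^2$ for a small $\alpha$. Accurate scores barely move, and inaccurate scores are now bounded above. Averaging independent copies then prevents overestimates throughout the corpus.

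### 1.3 Related Work on Single-Vector Encodings

The bounds in [3, 4] are approximate-rank bounds, so they concern simultaneous accuracy on all pairs. Agarwal et al. [5] prove an exponential separation for ranking, again requiring correctness for every query. For queries with one token, Jayaram [3] preserves approximate rankings in dimension $m^{O(\log(1/\varepsilon)/\varepsilon)}$ by encoding a high power of the similarity. Summing such powers over query tokens does not give the Chamfer similarity.

Our tools come from the polynomial method:

- The selection step adapts the recursive sampling and interpolation of Alman and Williams [6]. The exact counting polynomials that we use for small $d$ are essentially theirs.
- Alman, Chan and Williams [7] multiply a sampled probabilistic polynomial by a Chebyshev polynomial, and obtain threshold representations with exponent $1/3$. This is the closest precursor of our two-scale test. Their polynomial is large on positive inputs, whereas we need a value near $1$ so that scores can be added.
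- Subsampling at every scale to compute OR goes back to Valiant and Vazirani [9], Beigel, Reingold and Spielman [10], and Tarui [11].
- Our use of memoryless shifts to control near-ties resembles that of Miller, Peng and Xu [12].

Alman and Williams [8] developed the connection between probabilistic polynomials and probabilistic rank. They showed that the $2^N\times2^N$ Walsh–Hadamard matrix agrees on $99\%$ of its entries with a matrix of rank $2^{O(\sqrt N\log N)}$. A recent preprint [17] announces rigidity lower bounds for this matrix. Rigidity concerns exact agreement, while Theorem 3.1 produces approximate agreement over the reals, so we do not use that work.

## 2 Polynomial Fixed Dimensional Encodings

The construction uses the parameters
$$T=\lceil14/\varepsilon\rceil,\qquad\eta=1/T,\qquad L=\lceil8\ln(6m^2T/\delta)\rceil,\qquad w=\eta/L,$$
$$J=\lceil\log_2m\rceil,\qquad\Delta=L(J+1),\qquad\tau=\eta\,(4m+4)^{-\Delta}.$$
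Thus $L=\Theta(\log(m/\varepsilon\delta))$, $\Delta=O(L^2)$ and $\log(1/\tau)=O(L^3)$. All random choices below are independent and are made before any data are seen.

**Mapping Tokens to Bits.** We define a map $x$ from unit vectors to $\{\pm1\}^k$, and a number $v(q,p)\in[0,1]$ determined by $x(q)$ and $x(p)$. We also fix a nondecreasing $4$-Lipschitz function $\phi:[0,1]\to[-1,1]$. There are two cases.

*If $d>1/\varepsilon$*, use SimHash [13]. Let $x(q)$ list the signs of the inner products of $q$ with $k=LT^2$ standard Gaussian vectors. Let $v(q,p)$ be the fraction of positions where $x(q)$ and $x(p)$ agree, and put $\phi(u)=-\cos(\pi u)$. If $q,p$ form an angle $\theta$, each position agrees with probability $1-\theta/\pi$, and $\phi(1-\theta/\pi)=\langle q,p\rangle$. By Hoeffding's inequality, $v(q,p)$ is within $\eta$ of its mean with probability at least $1-2e^{-2L}$.

*If $d\le1/\varepsilon$*, put $b=\lceil\log_2(dT)\rceil=O(L)$. Round each coordinate, with error at most $2^{-b}$, to a number $\sum_{a=1}^b2^{-a}s_a$ with digits $s_a\in\{\pm1\}$. Let $\tilde q$ be the rounded vector and $x(q)$ its $k=db$ digits. Let $v(q,p)$ be $(1+\langle\tilde q,\tilde p\rangle)/2$ clipped to $[0,1]$, and put $\phi(u)=2u-1$. Rounding changes an inner product by at most $2d2^{-b}\le2\eta$.

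In both cases $\log k=O(L)$, and for each fixed $q,p$,
$$\Pr\big[\,|\phi(v(q,p))-\langle q,p\rangle|\le4\eta\,\big]\ge1-2e^{-2L}.\tag{1}$$

**Threshold Gates.** Call $g\in[0,1]$ a *$t$-gate value for $v$* if $g=0$ whenever $v\le t$, and $g=1$ whenever $v\ge t+w$. For $t<v<t+w$, any value in $[0,1]$ is allowed.

For each token $p$ and real threshold $t$, Lemma A.3 constructs a random polynomial $G_{p,t}$ in $k$ variables, of degree at most
$$h_0=O(\sqrt\kappa\,L^{5/2}).$$
For each fixed $q$, with probability at least $1-e^{-L}$, the number $G_{p,t}(x(q))$ is within $\tau$ of a $t$-gate value for $v(q,p)$.

**Combining the Gates.** Draw nonnegative integers $\xi_1,\dots,\xi_m$ and $\zeta_1,\dots,\zeta_m$ independently, each with $\Pr[\,\cdot\ge j]=2^{-j}$. The $\xi_i$ shift the thresholds. The $\zeta_i$ define subsamples $V_j=\{i:\zeta_i\ge j\}$. Set
$$M(g_1,\dots,g_m)=1-\prod_{j=0}^{J}\Bigg(\sum_{\substack{U\subseteq V_j\\|U|\le L}}(-1)^{|U|}\prod_{i\in U}g_i\Bigg).\tag{2}$$
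This polynomial has degree at most $\Delta$. Its $j$-th factor equals $\prod_{i\in V_j}(1-g_i)$ whenever at most $L$ of the inputs indexed by $V_j$ are nonzero.

**The Encodings.** List a document as $p_1,\dots,p_m$, repeating tokens if necessary. Define
$$f_P=\phi(0)+\sum_{s=1}^{T}\big(\phi(s\eta)-\phi((s-1)\eta)\big)\;M\big(G_{p_1,\,s\eta-w\xi_1},\dots,G_{p_m,\,s\eta-w\xi_m}\big).\tag{3}$$
Its degree is at most $h=\Delta h_0=O(\sqrt\kappa L^{9/2})$. Using $x_i^2=1$, write it on $\{\pm1\}^k$ as $\sum_{|U|\le h}\hat f_P(U)\,x^U$, where $x^U=\prod_{i\in U}x_i$. The encodings are
$$\mathbf F_{\rm q}(Q)=\sum_{q\in Q}\big(x(q)^U\big)_{|U|\le h},\qquad\mathbf F_{\rm doc}(P)=\big(\hat f_P(U)\big)_{|U|\le h}.$$
Their inner product is $\sum_{q\in Q}f_P(x(q))$. The query encoding has a simple description: take the histogram of the query's tokens over the $2^k$ buckets, and keep only its low Walsh–Hadamard frequencies.

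### 2.1 Theoretical Guarantees for Polynomial FDEs

The first theorem concerns individual scores. Proofs are in Appendix A.

**Theorem 2.1 (FDE Approximation).** *For all $d\ge1$, $m\ge2$ and $\varepsilon,\delta\in(0,1/2)$, the construction above is an $(\varepsilon,\delta)$-FDE whose dimension satisfies*
$$\log D=O\Big(\sqrt{\min\{d,1/\varepsilon\}}\cdot\log^{11/2}\frac m{\varepsilon\delta}\Big).$$

The encodings can be computed in time polynomial in $d$ and this bound on $D$. Their coordinates need only $\tilde O(\sqrt\kappa)$ bits each (Lemma A.5).

For search, the corpus size enters the exponent only through $\log\log n$.

**Theorem 2.2 (Search).** *For all $d\ge1$, $m,n\ge2$ and $\varepsilon,\delta\in(0,1/2)$, there is a data-independent distribution over maps $\mathbf F'_{\rm q},\mathbf F'_{\rm doc}$ into $\mathbb R^{D'}$ with*
$$\log D'=O\Big(\sqrt{\min\{d,1/\varepsilon\}}\cdot\log^{11/2}\frac{m\log n}{\varepsilon\delta}\Big)$$
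*and the following property. For each fixed query $Q$ and dataset $P_1,\dots,P_n$, with probability at least $1-\delta$, every document maximizing $\langle\mathbf F'_{\rm q}(Q),\mathbf F'_{\rm doc}(P_i)\rangle$ is an $\varepsilon$-approximate nearest neighbor of $Q$.*

Once $1/\varepsilon$ exceeds $d$, further accuracy costs only polylogarithmic factors in the exponent. This gives exact search for binary tokens, where tabulating all possible query tokens would take $2^d$ coordinates.

**Corollary 2.3 (Exact Search).** *If all tokens lie in $\{\pm1/\sqrt d\}^d$, then Theorem 2.2 holds with exact nearest neighbors and $\log D'=O\big(\sqrt d\,\log^{11/2}(dm\log n/\delta)\big)$.*

## 3 Evaluation of the Bounds

**Comparison with Earlier Bounds.** For constant $\delta$, the bound in Theorem 2.1 is smaller than MUVERA's whenever $\log m=o(\varepsilon^{-1/3})$.

For a direct comparison with [4], fix a small $\rho$ and take $m=\lceil\varepsilon^{-A_\rho}\rceil$. Approximating all scores of their instance requires $\log D=\Omega(\varepsilon^{-2+2\rho})$. Now take any distribution on its query–document pairs, and apply Theorem 2.1 with $\delta=m^{-100}$. By averaging, some fixed encoding with $\log D=\tilde O(\varepsilon^{-1/2})$ is accurate on all but an $m^{-100}$ fraction of the pairs. Thus their lower bound does not survive even an inverse-polynomial fraction of errors.

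**Can the Exponent Fall Below $1/2$?** The obstacle already appears for queries with one token and documents with two. Let $H_N(x,y)=(-1)^{\langle x,y\rangle}$ for $x,y\in\{0,1\}^N$, and define the unit vectors
$$q_x=(2N)^{-1/2}\,\big(x,\ \mathbf 1-x,\ \sqrt N,\ 0\big)\in\mathbb R^{2N+2}.$$

**Theorem 3.1.** *Let $N\ge2$, $d=2N+2$, $m=2$ and $\varepsilon=\delta=1/(200N)$. Consider any $(\varepsilon,\delta)$-FDE of dimension $D$.*

1. *Some real matrix of rank $(D+1)^{O(\log N)}$ is within $1/10$ of $H_N$ on at least $99\%$ of the entries.*
2. *If the coordinates of $\mathbf F_{\rm q}(\{q_x\})$ are always polynomials in $x$ of degree at most $h$, then $h=\Omega(\sqrt N/\log N)$.*

Here both $d$ and $1/\varepsilon$ are $\Theta(N)$. In our construction each digit of $q_x$ depends on at most one bit of $x$. Part 2 therefore applies to it, and shows that its degree $\tilde O(\sqrt N)$ is optimal up to logarithmic factors.

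Part 1 applies to arbitrary encodings. Dimension $2^{O(\kappa^{1/2-c})}$ would give approximations of $H_N$ of rank $2^{O(N^{1/2-c}\log N)}$. We know of no such approximations for any constant $c>0$.

**Is a Failure Probability Necessary?** For scoring, it is necessary by [4]. For search, it follows from Forster's sign-rank theorem [16].

**Proposition 3.2.** *Let $N\ge2$, $d=2N+2$, $m=N$ and $\varepsilon=1/(6N^2)$. Suppose two fixed maps into $\mathbb R^D$ have the property that, for every query and every two-document dataset, every inner product maximizer is an $\varepsilon$-approximate nearest neighbor. Then $D\ge2^{N/2}$.*

For the same parameters and constant $\delta$, Theorem 2.2 gives dimension $2^{\tilde O(\sqrt N)}$. Both results of this section are proved in Appendix B.

## 4 Conclusion

Reproducing an entire Chamfer score matrix can require far more dimensions than answering a given query. When $m$, $1/\delta$ and $\log n$ are polynomial in $1/\varepsilon$, a query can be answered with probability $1-\delta$ by one MIPS call in dimension $2^{\tilde O(1/\sqrt\varepsilon)}$. Two questions remain: whether there is an unconditional matching lower bound, and whether dimension $m^{o(1/\varepsilon^2)}$ is possible for arbitrarily large $m$.

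**Limitations.** These are asymptotic results about dimension, and the logarithmic factors are too large for current practical parameters. Our query encodings are dense, so we claim no speedup over MUVERA's sparse scan. Unlike MUVERA's estimator, ours need not be accurate in expectation. Finally, the guarantees apply to queries chosen independently of the encoding's randomness.

## References

[1] O. Khattab and M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. SIGIR, 2020.

[2] L. Dhulipala, M. Hadian, R. Jayaram, J. Lee and V. Mirrokni. MUVERA: Multi-vector retrieval via fixed dimensional encodings. arXiv:2405.19504, corrected version.

[3] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

[4] R. Jayaram, H. Lin, V. Mirrokni and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

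[5] M. Agarwal, V. Agrawal, S. Basu, A. Garg and K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

[6] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. FOCS, 2015.

[7] J. Alman, T. M. Chan and R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS, 2016.

[8] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.

[9] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

[10] R. Beigel, N. Reingold and D. Spielman. The perceptron strikes back. Structure in Complexity Theory, 1991.

[11] J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science* 113, 1993.

[12] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.

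[13] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC, 2002.

[14] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC, 2019. Full version: arXiv:1806.01838.

[15] J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. *Combinatorica* 14, 1994.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65, 2002.

[17] Separating $\mathsf{PH}^{\rm cc}$ from $\mathsf{PSPACE}^{\rm cc}$ via Walsh–Hadamard rigidity. arXiv:2612.21418, 2026.

## A Proofs for Section 2.1

We first build the gates and then analyze the polynomial $M$. We use one standard fact from approximation theory.

**Fact A.1** (see [14, Lemma 25 of the full version]). *For $a,\tau\in(0,1/2)$ there is an efficiently computable real polynomial $\sigma_{a,\tau}$ of degree $O(a^{-1}\log(1/\tau))$ that maps $[-1,1]$ into $[0,1]$, is at most $\tau$ on $[-1,-a]$, and is at least $1-\tau$ on $[a,1]$.*

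The next lemma lets a polynomial branch on a coarse estimate of the mean of its input. Its recursion follows [6].

**Lemma A.2 (Selection).** *Let $\beta\in(0,1]$, $\gamma\in(0,1/2)$ and $\lambda=\ln(4/(\beta\gamma))$. Let $(g_c)_{c\in[0,1]}$ be univariate polynomials of degree at most $e_0$. There is a random polynomial $G$ in $k$ variables, of degree $e_0+O(\lambda/\beta)$, with the following property. For each fixed $z\in\{0,1\}^k$ with mean $\bar z$, with probability at least $1-\gamma$,*
$$G(z)=g_c(\bar z)\quad\text{for some }c\text{ with }|c-\bar z|\le\beta.$$

*Proof.* Let $r$ be the least integer with $4^r\ge\lambda/\beta^2$. Then $r+1\le2^r\le2\sqrt\lambda/\beta$. Sample $i_1,\dots,i_{4^r}$ independently and uniformly from $\{1,\dots,k\}$. For $0\le j\le r$, define the linear form $\Sigma_j=\sum_{u\le4^j}z_{i_u}$.

Let $\mathcal E$ be the event that $|\Sigma_j-4^j\bar z|\le2^j\sqrt\lambda$ for every $j$. By Hoeffding's inequality,
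$$\Pr[\neg\mathcal E]\le2(r+1)e^{-2\lambda}\le\frac4\beta\sqrt\lambda\,e^{-2\lambda}\le\frac4\beta e^{-\lambda}=\gamma.$$
On $\mathcal E$, the triangle inequality gives
$$|\Sigma_{j+1}-4\Sigma_j|\le W_j:=\lceil6\cdot2^j\sqrt\lambda\rceil.\tag{4}$$

For an integer $a$ with $|a|\le W$, let $\Lambda_{W,a}$ be the Lagrange polynomial of degree $2W$ that equals $1$ at $a$ and $0$ at the other integers in $[-W,W]$. For $|a|>W$, put $\Lambda_{W,a}=0$. Define polynomials $I_{j,s}$, for $0\le s\le4^j$, by $I_{0,1}=\Sigma_0$, $I_{0,0}=1-\Sigma_0$, and
$$I_{j+1,s}=\sum_{s'=0}^{4^j}I_{j,s'}\cdot\Lambda_{W_j,\,s-4s'}(\Sigma_{j+1}-4s').$$

On $\mathcal E$ we have $I_{j,s}(z)=\mathbf 1[\Sigma_j=s]$, by induction on $j$. Indeed, only the term $s'=\Sigma_j$ survives in the sum. By (4), its Lagrange factor is evaluated at an integer in $[-W_j,W_j]$, so it equals $\mathbf 1[\Sigma_{j+1}=s]$.

The degree of $I_{r,s}$ is at most $1+\sum_{j<r}2W_j=O(2^r\sqrt\lambda)=O(\lambda/\beta)$. Set
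$$G(z)=\sum_{s=0}^{4^r}I_{r,s}(z)\,g_{s/4^r}(\bar z).$$
On $\mathcal E$, this equals $g_c(\bar z)$ for $c=\Sigma_r/4^r$, and $|c-\bar z|\le\sqrt\lambda/2^r\le\beta$. ∎

**Lemma A.3 (Gates).** *Fix the map $x$, a token $p$ and $t\in\mathbb R$. There is a random polynomial $G_{p,t}$ of degree $O(\sqrt\kappa L^{5/2})$ such that, for each fixed $q$, with probability at least $1-e^{-L}$, the number $G_{p,t}(x(q))$ is within $\tau$ of a $t$-gate value for $v(q,p)$.*

*Proof.* **Case $d>1/\varepsilon$.** The agreement bits $z_i=(1+x(q)_i\,x(p)_i)/2$ are affine functions of $x(q)$, and $\bar z=v(q,p)$. Put
$$\beta=\sqrt\eta\,L^{-3/2},\qquad\gamma=e^{-L},\qquad t'=t+w/2.$$
We choose polynomials $g_c$ so that $g_c(v)$ is within $\tau$ of a $t$-gate value for $v$ whenever $|v-c|\le\beta$.

If $\beta<w/2$, take the constant $g_c=\mathbf 1[c\ge t']$. This works because $v\le t$ forces $c<t'$, while $v\ge t+w$ forces $c>t'$.

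If $\beta\ge w/2$, put $a=w/(6\beta)\le1/3$ and take
$$g_c(v)=\begin{cases}0&\text{if }c\le t'-2\beta,\\1&\text{if }c\ge t'+2\beta,\\\sigma_{a,\tau}\big((v-t')/(3\beta)\big)&\text{otherwise.}\end{cases}$$
In the first case $v\le t'-\beta\le t$, and in the second $v\ge t'+\beta\ge t+w$. In the third case, the argument of $\sigma_{a,\tau}$ lies in $[-1,1]$. It is at most $-a$ if $v\le t$, and at least $a$ if $v\ge t+w$. Fact A.1 gives the required property.

Now apply Lemma A.2, in which $\lambda=O(L)$. The resulting degree is
$$O\Big(\frac L\beta+\frac\beta w\log\frac1\tau\Big)=O\Big(\frac L\beta+\frac{\beta L^4}\eta\Big)=O\Big(\frac{L^{5/2}}{\sqrt\varepsilon}\Big).$$

**Case $d\le1/\varepsilon$.** For $1\le a,a'\le b$, let $C_{a,a'}$ count the coordinates at which the $a$-th digit of $\tilde q$ equals the $a'$-th digit of $\tilde p$. Each count is a sum of $d$ bits that are affine in $x(q)$. Moreover,
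$$\langle\tilde q,\tilde p\rangle=\sum_{a,a'}2^{-a-a'}(2C_{a,a'}-d),$$
so the $b^2$ counts determine $v(q,p)$.

For each $s\in\{0,\dots,d\}$, we construct a polynomial $E_{a,a',s}$ of degree $O(\sqrt{dL})$ for the indicator $\mathbf 1[C_{a,a'}=s]$. If $d\le L$, exact interpolation suffices, since it has degree $d\le\sqrt{dL}$.

If $d>L$, apply Lemma A.2 to the $d$ agreement bits, with $\beta=\sqrt{L/d}$ and $\gamma=e^{-L}/(b^2(d+1))$. Let $g_c$ interpolate $u\mapsto\mathbf 1[du=s]$ at all multiples of $1/d$ within $\beta$ of $c$. Its degree is at most $2d\beta$. Again $\lambda=O(L)$, so the total degree is $O(d\beta+L/\beta)=O(\sqrt{dL})$.

By a union bound, all these indicators are correct with probability at least $1-e^{-L}$. Let $G_{p,t}$ be the sum of $\prod_{a,a'}E_{a,a',s_{a,a'}}$ over all count tuples $(s_{a,a'})$ that give $v>t$. When the indicators are correct, this sum equals $\mathbf 1[v(q,p)>t]$, which is a $t$-gate value. Its degree is $O(b^2\sqrt{dL})=O(\sqrt d\,L^{5/2})$. ∎

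We next show that $M$ stays bounded when some gates return fractional values.

**Lemma A.4 (OR of Fractional Gates).** *Fix $t\in\mathbb R$ and $v_1,\dots,v_m\in[0,1]$, and let $v^*=\max_iv_i$. With probability at least $1-m2^{-L}-2e^{-L/8}$ over $\xi,\zeta$, the following hold for every vector $g$ in which each $g_i$ is a $(t-w\xi_i)$-gate value for $v_i$:*

1. *$M(g)\in[0,1]$.*
2. *$M(g)=0$ if $v^*\le t-\eta$.*
3. *$M(g)=1$ if $v^*\ge t+\eta$.*

*Moreover, for every outcome of $\zeta$, if $g\in[0,1]^m$ and $\|\tilde g-g\|_\infty\le\tau$, then $|M(\tilde g)-M(g)|\le\eta$.*

*Proof.* Call $i$ *active* if $v_i+w\xi_i>t$, and *saturated* if $v_i+w\xi_i\ge t+w$. Inactive indices have $g_i=0$, and saturated indices have $g_i=1$.

Let $a_i$ be the least nonnegative integer with $v_i+wa_i>t$. Then $i$ is active exactly when $\xi_i\ge a_i$, and it is saturated if $\xi_i\ge a_i+1$. Condition on the set $A$ of active indices. By memorylessness, the events $\xi_i\ge a_i+1$ for $i\in A$ are independent and have probability $1/2$ each. They are also independent of $\zeta$.

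Suppose first that $|A|\le L$. Every omitted term in (2) then contains a zero input, so
$$M(g)=1-\prod_{j=0}^J\prod_{i\in V_j}(1-g_i)\in[0,1].$$
This is $0$ if $A$ is empty. It is $1$ if some index is saturated, because $V_0$ contains all indices.

Suppose next that $|A|>L$. Choose $j\ge1$ with $\mu:=|A|2^{-j}\in(L/4,L/2]$. Since $2^j<4|A|/L\le m$, we have $j\le J$. The count $X=|A\cap V_j|$ is binomial with mean $\mu$, so
$$\Pr[X>L]\le2^{-L}\,\mathbb E[2^X]\le2^{-L}e^{\mu}\le e^{-L/8}.$$
The probability that $V_j$ contains no saturated index is at most
$$(1-2^{-j-1})^{|A|}\le e^{-\mu/2}\le e^{-L/8}.$$
Outside these two events, the $j$-th factor of (2) equals $\prod_{i\in V_j}(1-g_i)=0$. Hence $M(g)=1$, whatever the other factors are.

This proves the first claim. If $v^*\ge t+\eta$, a maximizing index is saturated because $w\le\eta$, so the third claim holds in both cases. For the second claim, all $\xi_i$ are below $L$ except with unconditional probability $m2^{-L}$. Then $w\xi_i\le\eta$, and $v^*\le t-\eta$ makes $A$ empty.

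For the last statement, expand the product in (2). It has at most $(m+1)^\Delta$ terms, each a signed monomial of degree at most $\Delta$. Both $g$ and $\tilde g$ lie in $[-2,2]^m$, so each monomial changes by at most $\Delta2^{\Delta-1}\tau\le4^\Delta\tau$. The total change is at most $(4m+4)^\Delta\tau=\eta$. ∎

**Proof of Theorem 2.1.** The dimension is at most $(k+1)^h$, so
$$\log D=O(hL)=O(\sqrt\kappa\,L^{11/2}).$$

Fix $P$ and a token $q\in Q$. Write $v_i=v(q,p_i)$ and $v^*=\max_iv_i$. We require the following events:

- the estimate (1) holds for all $m$ document tokens;
- the conclusion of Lemma A.4 holds at all $T$ thresholds $s\eta$;
- all $mT$ gates in (3) satisfy the conclusion of Lemma A.3.

Lemma A.4 is applied after conditioning on the map $x$. Lemma A.3 is applied after conditioning on $x$ and the shifts. The total failure probability is at most
$$2me^{-2L}+T(m2^{-L}+2e^{-L/8})+mTe^{-L}\le6mTe^{-L/8}\le\delta/m.$$

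Assume that all these events hold. Replace each gate output in (3) by a gate value within $\tau$ of it. Let $M_s$ be the resulting value of $M$ at threshold $s\eta$, and let $f^*$ be the resulting value of (3). The weights in (3) are nonnegative and sum to at most $2$. The last statement of Lemma A.4 therefore gives
$$|f_P(x(q))-f^*|\le2\eta.$$

Put $s_-=\max\{0,\lfloor v^*/\eta\rfloor-1\}$ and $s_+=\lceil v^*/\eta\rceil\le T$. By Lemma A.4, we have $M_s=1$ for $1\le s\le s_-$, and $M_s=0$ for $s>s_+$. All other $M_s$ lie in $[0,1]$. Telescoping gives
$$\phi(s_-\eta)\le f^*\le\phi(s_+\eta).$$
Both $s_-\eta$ and $s_+\eta$ are within $2\eta$ of $v^*$, so $|f^*-\phi(v^*)|\le8\eta$.

Since $\phi$ is nondecreasing, $\phi(v^*)=\max_i\phi(v_i)$. By (1), this is within $4\eta$ of $\max_i\langle q,p_i\rangle$. Altogether,
$$\Big|f_P(x(q))-\max_{p\in P}\langle q,p\rangle\Big|\le14\eta\le\varepsilon.$$
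By a union bound, this holds for all $q\in Q$ with probability at least $1-\delta$. Averaging over $Q$ completes the proof. ∎

**Lemma A.5 (Time and Precision).** *Each encoding in Theorem 2.1 can be computed with $d\cdot2^{O(hL)}$ arithmetic operations. Its coordinates can be rounded to $O(hL)$ bits each, changing any normalized score by at most $\varepsilon$.*

*Proof.* Computing the bit strings takes $O(mkd)$ operations. Formula (3), including the gates, can be evaluated with $2^{O(L^3)}$ additions and multiplications of multilinear polynomials of degree at most $h$. Each costs $(k+1)^{O(h)}=2^{O(hL)}$ operations.

To bound the coordinates, we bound $f_P$ on the whole cube. Every Lagrange polynomial that we use has, after scaling, integer nodes and an integer argument of size $2^{O(L)}$. If its degree is $u$, its value is therefore at most $2^{O(uL)}$ in absolute value. The same bound holds for $\sigma_{a,\tau}$. Its argument has size at most $1/\beta$, and Chebyshev's extremal inequality gives $|\sigma_{a,\tau}(y)|\le(2|y|)^u$ for $|y|\ge1$.

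Each level of the recursion in Lemma A.2 sums $2^{O(L)}$ terms and increases the degree bound by at least one. The sum over count tuples in Lemma A.3 has $2^{O(L^3)}$ terms. Thus every gate is bounded by $2^{O(h_0L)}$, and $|f_P|\le2^{O(hL)}$.

Each $\hat f_P(U)$ is the average of $f_P(x)x^U$ over the cube, so it obeys the same bound. Round it to a multiple of a power of two lying in $[\varepsilon/(2D),\varepsilon/D]$. The query coordinates are integers of size at most $|Q|$, so the normalized score changes by at most $\varepsilon$. ∎

We now pass from scoring to search. MUVERA's estimator, before projection, never overestimates the similarity [2]. The next proposition obtains a weaker one-sided property from any FDE.

**Proposition A.6 (Suppressing Overestimates).** *Let $\alpha\in(0,1/14)$, $\delta\in(0,1/2)$ and $n\ge2$, and put*
$$K=\lceil\log_2(2n/\delta)\rceil,\qquad R=\lceil K/\alpha^2\rceil,\qquad\gamma=\delta/(2R).$$
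*An $(\alpha,\gamma)$-FDE of dimension $D$ yields oblivious encodings of dimension $R(D+D^2)$ whose inner product $Z$ satisfies, for each fixed $Q,P$ with $c=\mathrm{NChamfer}(Q,P)$,*
$$\Pr[Z<c-3\alpha]\le\frac\delta2,\qquad\Pr[Z>c+4\alpha]\le\frac\delta{2n}.$$

*Proof.* Draw $R$ independent copies of the FDE. For copy $j$, write $a_j=\mathbf F^j_{\rm q}(Q)/|Q|$, $b_j=\mathbf F^j_{\rm doc}(P)$ and $Y_j=\langle a_j,b_j\rangle$. Define
$$\mathbf F'_{\rm q}(Q)=\frac1R\big(a_j,\ a_j\otimes a_j\big)_{j\le R},\qquad\mathbf F'_{\rm doc}(P)=\big(b_j,\ -\alpha\,b_j\otimes b_j\big)_{j\le R}.$$
Their inner product $Z$ is the average of the numbers $Z_j=Y_j-\alpha Y_j^2$. For every real $Y_j$, we have $Z_j\le1/(4\alpha)$.

Call copy $j$ *good* if $|Y_j-c|\le\alpha$. In that case $Y_j^2\le2$, so $|Z_j-c|\le3\alpha$. All copies are good with probability at least $1-R\gamma=1-\delta/2$. This proves the first bound.

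By independence, the probability that at least $K$ copies are bad is at most
$$\binom RK\gamma^K\le(R\gamma)^K\le2^{-K}\le\frac\delta{2n}.$$
If fewer than $K$ copies are bad, then, using $c\ge-1$,
$$Z-c\le3\alpha+\frac KR\Big(\frac1{4\alpha}+1\Big)\le3\alpha+\frac\alpha4+\alpha^2\le4\alpha.\qquad∎$$

**Proof of Theorem 2.2.** Apply Proposition A.6 with $\alpha=\varepsilon/7$, using the $(\alpha,\gamma)$-FDE of Theorem 2.1. Both $\log R$ and $\log(m/(\alpha\gamma))$ are $O(\log(m\log n/(\varepsilon\delta)))$. This gives the stated dimension.

Let $c_i=\mathrm{NChamfer}(Q,P_i)$, let $Z^{(i)}$ be the encoded score of $P_i$, and fix an index $o$ maximizing $c_o$. By a union bound, with probability at least $1-\delta$ we have both
$$Z^{(o)}\ge c_o-3\alpha\qquad\text{and}\qquad Z^{(i)}\le c_i+4\alpha\ \text{ for all }i.$$
Any index $i^*$ maximizing the encoded score then satisfies
$$c_{i^*}\ge Z^{(i^*)}-4\alpha\ge Z^{(o)}-4\alpha\ge c_o-7\alpha=c_o-\varepsilon.\qquad∎$$

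**Proof of Corollary 2.3.** For a fixed query, the normalized similarities of any two documents differ by an integer multiple of $2/(d|Q|)$. With $\varepsilon=1/(2dm)$, every $\varepsilon$-approximate nearest neighbor is therefore exact. Apply Theorem 2.2. ∎

## B Proofs for Section 3

We use two published lower bounds.

**Fact B.1** ([15]). *A real polynomial whose sign equals $(-1)^{x_1+\dots+x_N}$ on at least $99\%$ of $\{0,1\}^N$ has degree $\Omega(\sqrt N)$.*

**Fact B.2** ([16]). *A real matrix whose entries have the same strict signs as those of $H_N$ has rank at least $2^{N/2}$.*

For $y\in\{0,1\}^N$ and reals $a,a'$ with $a^2+a'^2\le1$, define
$$p(y,a,a')=\big(aN^{-1/2}y,\ \mathbf 0,\ a',\ c\big)\in\mathbb R^{2N+2},$$
where $c\ge0$ makes the norm one. Writing $S=\langle x,y\rangle$, we have
$$\langle q_x,p(y,a,a')\rangle=\frac{aS/N+a'}{\sqrt2}.\tag{5}$$

**Proof of Theorem 3.1.** For $0\le s\le N$, let $P_{y,s}=\{p(y,1,0),\,p(y,0,s/N)\}$. By (5),
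$$\mathrm{NChamfer}(\{q_x\},P_{y,s})=\frac{\max\{S,s\}}{\sqrt2\,N}.$$
Call $(x,y)$ *good* if the FDE estimates all $N+1$ of these values within $\varepsilon$. Each pair is good with probability at least $1-(N+1)\delta\ge0.99$.

For $1\le s\le N$, put
$$A_s(x,y)=1-\sqrt2\,N\,\big\langle\mathbf F_{\rm q}(\{q_x\}),\ \mathbf F_{\rm doc}(P_{y,s})-\mathbf F_{\rm doc}(P_{y,s-1})\big\rangle.$$
We have $\max\{S,s\}-\max\{S,s-1\}=\mathbf 1[S<s]$. Hence, on good pairs, $A_s$ is within $2\sqrt2N\varepsilon<1/3$ of $\mathbf 1[S\ge s]$.

Let $\sigma=\sigma_{1/6,\,1/(20N)}$ be the polynomial of Fact A.1. Its degree is $r=O(\log N)$. Define
$$B(x,y)=1+2\sum_{s=1}^N(-1)^s\,\sigma\big(A_s(x,y)-\tfrac12\big).$$
On good pairs, the $s$-th value of $\sigma$ is within $1/(20N)$ of $\mathbf 1[S\ge s]$. Since
$$(-1)^S=1+2\sum_{s=1}^N(-1)^s\,\mathbf 1[S\ge s],$$
it follows that $|B(x,y)-H_N(x,y)|\le1/10$ on good pairs.

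For each $y$, the function $B(x,y)$ is a polynomial of degree at most $r$ in the $D$ coordinates of $\mathbf F_{\rm q}(\{q_x\})$. Thus $B$ has rank at most $(D+1)^r$. By averaging, some outcome of the FDE makes at least $99\%$ of all pairs good. This proves Part 1.

For Part 2, choose instead an outcome for which $(x,\mathbf 1)$ is good for at least $99\%$ of all $x$. Then $B(x,\mathbf 1)$ has degree at most $hr$ in $x$, and its sign agrees with parity on those inputs. Fact B.1 gives $hr=\Omega(\sqrt N)$. ∎

**Proof of Proposition 3.2.** For $j\in\{0,1\}$, let $P_y^j$ consist of the tokens $p(y,u/2,-u^2/4)$ with $u=s/N$, $0\le s\le N$ and $s\equiv j\pmod2$. Each such document has at most $N$ tokens. By (5), the token with parameter $u$ has inner product
$$\frac{(S/N)^2-(S/N-u)^2}{4\sqrt2}$$
with $q_x$. The document with $j\equiv S\pmod 2$ therefore beats the other by exactly $1/(4\sqrt2N^2)$, which exceeds $\varepsilon$.

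By hypothesis, that document must be the unique inner product maximizer in the dataset $\{P_y^0,P_y^1\}$. Consequently the matrix
$$\big\langle\mathbf F_{\rm q}(\{q_x\}),\ \mathbf F_{\rm doc}(P_y^0)-\mathbf F_{\rm doc}(P_y^1)\big\rangle$$
has the strict signs of $H_N$. Its rank is at most $D$, so Fact B.2 gives $D\ge2^{N/2}$. ∎
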